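# The Sharp Decay Exponent of Compressed Plane Waves in the Wiener Class, and Their Completeness on Tori of Dimension at Most Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies compressed plane waves and compressed Wannier modes, the successive minimizers of an $L^1$ regularized energy under shift orthogonality constraints. On $\mathbb R^d$, suppose that a mode and its predecessors lie in the Wiener class (i.e. their maxima over the lattice cells are summable). Then the mode is $O(e^{-c|x|^\alpha})$ with $\alpha=\log_2\frac{d+8}{d+4}$, for every regularization parameter and every bounded periodic potential. The exponent is sharp in every dimension. For zero potential and an interval of parameters, the first mode exists, lies in the Wiener class and satisfies a matching lower bound, so it is neither compactly supported nor exponentially localized. On a periodic box of dimension $d\le4$, the modes are shown to be complete for every value of the parameter.

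## 1 Introduction

Let $\Omega=\mathbb R^d/L\mathbb Z^d$ and $\Gamma=\mathbb Z^d/L\mathbb Z^d$, where $L$ is a positive integer. The value $L=\infty$ is also allowed, and means $\Omega=\mathbb R^d$ and $\Gamma=\mathbb Z^d$. Functions are real valued unless stated otherwise, and $T_yf=f(\cdot-y)$. A function $\psi$ is *shift orthogonal* if
$$\langle\psi,T_j\psi\rangle=\delta_{j0}\qquad\text{for all }j\in\Gamma .$$
Fix $\mu>0$ and a bounded $\mathbb Z^d$-periodic potential $V$. On $X=H^1(\Omega)\cap L^1(\Omega)$ set
$$q(f,g)=\int_\Omega\tfrac12\nabla f\cdot\nabla g+Vfg,\qquad \mathcal J(\psi)=\frac1\mu\|\psi\|_1+q(\psi,\psi).$$
The *modes* $\psi^1,\psi^2,\dots$ are chosen one after another so that
$$\psi^n\in\operatorname{argmin}\{\mathcal J(\psi):\ \psi\in X\text{ shift orthogonal},\ \psi\perp T_j\psi^k\text{ for }k<n,\ j\in\Gamma\}.\tag{1.1}$$
For $V=0$ they are the Compressed Plane Waves (CPWs) of [13], and for general $V$ they are the compressed Wannier modes of [2]. The fast projection algorithm of [1] is used to compute them. They were proposed, with numerical evidence, as a compactly supported basis. This raises two questions: how localized are the modes, and do their shifts span $L^2$?

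The answer given here to the first question involves the numbers
$$\theta=\frac4{d+4},\qquad\alpha=\log_2(1+\theta).$$
For $d=1,2,3$ one has $\alpha\approx0.848,\ 0.737,\ 0.652$. Let $Q=[-\frac12,\frac12]^d$. The *Wiener class* $W$ consists of the functions with
$$\|f\|_W=\sum_{j\in\Gamma}\|f\|_{L^\infty(j+Q)}<\infty .$$
For example, a bounded function that is $O(|x|^{-d-\varepsilon})$ belongs to $W$. We prove that if $\psi^1,\dots,\psi^n\in W$ on $\mathbb R^d$, then $|\psi^n(x)|\le Ce^{-c|x|^\alpha}$, whatever $d$, $\mu$, $V$ and $n$ are. We also prove that $\alpha$ cannot be increased in any dimension. For $V=0$ and $\mu$ in an interval above an explicit threshold, the first mode lies in $W$ and has mass at least $e^{-A|j|^\alpha}$ in every cell $j\neq0$. Thus the compact support asserted in [2, 13] fails in general, and so does the exponential decay familiar from the Wannier functions of insulators [10].

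The exponent has a simple explanation. Far from its center, the example consists of narrow spikes. A spike of radius $\rho$ has height about $\rho^4$ and mass $m\approx\rho^{d+4}$. The shift by $2j$ puts the spike at $-j$ on top of the spike at $j$, which creates an overlap of size $m^{1+\theta}$. This overlap has to be cancelled by a new spike at $2j$. Doubling the distance therefore multiplies $\log m$ by $1+\theta$.

For the second question, we prove that the modes are complete for all $\mu$ and $V$ when $L<\infty$ and $d\le4$. When $d\le3$, they also approximate $H^2$ functions to the same order as ordinary plane waves.

The fact that an $L^1$ term can produce compact support goes back to Brezis [4]. For compressed modes [12] and related problems without shift constraints, the support is studied in [3, 14]. The situation in (1.1) is different because there is one Lagrange multiplier for each shift, and these multipliers need not tend to zero. The closest earlier result on completeness is due to Tekin, Yin and Barekat [15]. They treat arbitrary bounded penalties on bounded domains, and obtain completeness for $d=1$, and for $d=2$ when the penalty is small.

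The paper is arranged as follows. Section 2 derives the Euler–Lagrange equation and three local estimates. Section 3 proves the upper bound, and section 4 shows that it is attained. Section 5 treats completeness, and section 6 lists what is left open. Appendices A and B contain the proofs of two lemmas used in section 4.

## 2 The Euler–Lagrange Equation and Its Local Properties

This section collects the tools shared by the later proofs. It is convenient to work with $u^k=\mu\psi^k$ and
$$E(u)=\|u\|_1+q(u,u)=\mu^2\mathcal J(u/\mu).$$
We write $p\in\operatorname{sgn}u$ if $|p|\le1$ and $pu=|u|$ almost everywhere. The distance from $x$ to the origin of $\Omega$ is $|x|$, and $B_r=B_r(0)$.

**Lemma 2.1.** *Suppose that $L<\infty$, or that $\psi^1,\dots,\psi^n\in W$. Then $u=u^n$ satisfies*
$$-\Delta u+2Vu+p=F:=\sum_{k\le n}\sum_{j\in\Gamma}\lambda^k_jT_ju^k,\qquad p\in\operatorname{sgn}u,\tag{2.1}$$
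*where the numbers $\lambda^k_j$ are bounded and $\lambda^n_j=\lambda^n_{-j}$.*

**Proof:** Define
$$\Pi v=v-\sum_{k<n}\sum_j\langle v,T_j\psi^k\rangle T_j\psi^k-\frac12\sum_j\langle v,T_j\psi^n+T_{-j}\psi^n\rangle T_j\psi^n .$$
This operator is bounded on $X$, since either the sums are finite or $\sum_j|\langle v,T_j\psi^k\rangle|\le\|v\|_1\|\psi^k\|_W$.

Let $v\in C_c^\infty(\Omega)$ and $z=\Pi v$. Then $z$ is orthogonal to all shifts of the lower modes, and
$$\langle\psi^n+\varepsilon z,T_j(\psi^n+\varepsilon z)\rangle=\delta_{j0}+\varepsilon^2r_j$$
with $r\in\ell^1(\Gamma)$ even. For small $\varepsilon$, the binomial series defines the inverse square root $a$ of this sequence in the convolution algebra $\ell^1(\Gamma)$. The function $\sum_ja_jT_j(\psi^n+\varepsilon z)$, which is the projection computed in [1], is a competitor in (1.1). It equals $\psi^n+\varepsilon z+O(\varepsilon^2)$ in $X$.

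Consequently $-2q(u,z)$ is at most the one-sided derivative of $\|\cdot\|_1$ at $u$ in the direction $z$. By density this holds for all $z\in\Pi X$. That derivative is sublinear on $L^1$, so the Hahn–Banach theorem gives $p\in\operatorname{sgn}u$ such that $\ell(v)=2q(u,v)+\langle p,v\rangle$ vanishes on $\Pi X$. The identity $\ell(v)=\ell(v-\Pi v)$ is (2.1), with
$$\mu\lambda^k_j=\ell(T_j\psi^k)\quad(k<n),\qquad 2\mu\lambda^n_j=\ell(T_j\psi^n+T_{-j}\psi^n).\qquad\blacksquare$$

In both cases $u$ and $F$ are bounded (for $L<\infty$, by the usual elliptic bootstrap). Hence $u\in W^{2,s}_{\rm loc}$ for all $s<\infty$, $u$ is $C^1$ and Lipschitz, and $D^2u=0$ almost everywhere on $\{u=0\}$.

The next three lemmas concern any such solution of (2.1). The first is the standard comparison argument for obstacle problems (see [4, 6]).

**Lemma 2.2.** *Let $a>0$. If $F-2Vu\le1-a$ and $u\le ar^2/(2d)$ on $B_r(x)$, then $u(x)\le0$. The same holds with $-u$ and $-F$ in place of $u$ and $F$.*

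**Proof:** On $B_r(x)\cap\{u>0\}$ the function $u-a|\cdot-x|^2/(2d)$ is subharmonic, and it is nonpositive on the boundary. So $x$ does not belong to this set. $\blacksquare$

Let $\chi_\rho$ be a standard nonnegative radial mollifier supported in $B_\rho$, where $\rho\le1$. Convolving (2.1) with it gives
$$|F*\chi_\rho(x)|\le1+C\rho^{-d-2}\int_{B_\rho(x)}|u|.\tag{2.2}$$

**Lemma 2.3.** *Suppose that $F$ is Lipschitz and that $|u|\le\rho^3\le1$ on $B_\rho(x)$. Then $|F(x)|\le1+C\rho$. If $u(x)\ne0$, then $|F(x)-\operatorname{sgn}u(x)|\le C\rho$. In particular, $|\Delta u|\le C\rho$ at almost every such $x$. The constant depends only on $d$, $\|V\|_\infty$ and the Lipschitz constant of $F$.*

**Proof:** The first bound follows from (2.2) and $|F-F*\chi_\rho|\le C\rho$. On $B_\rho(x)$ we have $F-2Vu\le F(x)+C\rho$. If $u(x)>0$, then lemma 2.2 with $a=2d\rho$ forces $F(x)+C\rho>1-2d\rho$. The case $u(x)<0$ is symmetric. $\blacksquare$

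**Lemma 2.4.** *If $\Omega=\mathbb R^d$ and $\Delta F$ is bounded, then*
$$|u(x)|\le C\Big(\int_{B_2(x)}|u|\Big)^{\theta}\qquad\text{for all }x.$$

**Proof:** Write the integral as $\rho^{d+4}$. Since $u$ is bounded and continuous, we may assume $0<\rho\le1$. Because $\chi_\rho$ is radial, $|F-F*\chi_\rho|\le C\rho^2\|\Delta F\|_\infty$. So (2.2) gives $|F|\le1+C\rho^2$ on $B_\rho(x)$. By Kato's inequality,
$$\Delta|u|\ge-2\|V\|_\infty|u|-C\rho^2\qquad\text{in }B_\rho(x).$$
The local bound for subsolutions [9, Theorem 4.1] now gives
$$|u(x)|\le C\rho^{-d}\int_{B_\rho(x)}|u|+C\rho^4\le C\rho^4.\qquad\blacksquare$$

Finally, $\alpha$ enters through the inequality
$$(a+b)^\alpha\le a^\alpha+\theta b^\alpha\qquad\text{for }0\le b\le a.\tag{2.3}$$
To see this, note that $(1-s)^\alpha+\theta s^\alpha$ is concave on $[0,\frac12]$ and equals $1$ at both endpoints.

## 3 Decay of the Modes in the Wiener Class

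This section proves the upper bound. No smallness of $\mu$ and no spectral gap is assumed.

**Theorem 3.1.** *Let $\Omega=\mathbb R^d$, $\mu>0$, and let $V$ be bounded and periodic. If $\psi^1,\dots,\psi^n$ solve (1.1) and belong to $W$, then there are $C,c>0$ such that*
$$|\psi^n(x)|\le Ce^{-c|x|^\alpha}\qquad\text{for all }x.$$

The proof tests (2.1) against a weighted copy of $u$. Since the multipliers need not decay, the weight is handled by subtracting multiples of the constraints. The last step is a continuity argument in the strength of the weight, a device used for a different nonlocal equation in [8].

**Proof of theorem 3.1:** We prove by induction on $n$ both the stated bound and that $\nabla u^n,\Delta u^n\in W$. Assume this for $k<n$, and put $u=u^n$ and $\lambda_j=\lambda_j^n$.

Let $\langle x\rangle=1+|x|$ and $\langle x\rangle_M=\min(\langle x\rangle,M)$ for $M\ge1$. Fix $K>0$, and fix $s_0\in(0,1]$ smaller than the constants $c$ of the lower modes. We use the weights
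$$w=\langle x\rangle_M^K\qquad\text{and}\qquad w=\langle x\rangle^Ke^{s\langle x\rangle_M^\alpha},\quad0\le s\le s_0.$$
Uniformly in $M$ and $s$, they satisfy
$$|\nabla\log w|\le C\langle x\rangle^{\alpha-1},\qquad w(x-y)\le w(x)\langle y\rangle^Ke^{s_0\langle y\rangle^\alpha}.\tag{3.1}$$
In particular $w(x-y)/w(x)\to1$ as $|x|\to\infty$, uniformly for bounded $y$. Below, $\epsilon(x)$ denotes bounded functions that tend to zero at infinity and do not depend on $M$ or $s$.

*Step 1: a weighted inequality.* Suppose $wu\in X$. Testing (2.1) with $wu$ and absorbing the term $u\nabla w\cdot\nabla u$ gives
$$\int w|u|\le C\int wu^2+\langle F,wu\rangle .$$
The first term on the right is at most $\int\epsilon\,w|u|$.

For $k<n$, orthogonality gives
$$\langle wu,T_ju^k\rangle=\int\big(w(x)-w(j)\big)u(x)u^k(x-j)\,dx.$$
By (3.1), the induction hypothesis and dominated convergence,
$$\sum_j|w(x)-w(j)|\,|u^k(x-j)|\le\epsilon(x)w(x).$$
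So the lower modes also contribute at most $\int\epsilon\,w|u|$.

For $k=n$, the evenness of $\lambda$ and shift orthogonality give
$$\sum_j\lambda_j\langle wu,T_ju\rangle=\lambda_0\int wu^2+\frac12\sum_{j\ne0}\lambda_j\int\big(w(x)+w(x-j)-w(j)\big)u(x)u(x-j)\,dx.$$
The integrand is symmetric in $x$ and $y=x-j$, so it is enough to estimate the part where $|y|\le|x|$. The term $w(y)$ contributes at most
$$C\int w(y)|u(y)|\sum_{x\in y+\mathbb Z^d,\ |x|\ge|y|}|u(x)|\;dy\le\int\epsilon\,w|u|,$$
because $u\in W$. Altogether,
$$\int w|u|\le\int(\epsilon+CG_w)\,w|u|,\qquad G_w(x)=\sum_{y\in x+\mathbb Z^d,\ |y|\le|x|}\Big|1-\frac{w(x-y)}{w(x)}\Big|\,|u(y)|.\tag{3.2}$$

*Step 2: decay faster than any power.* Take $w=\langle x\rangle_M^K$, which is bounded. For $|y|\le|x|$ we have $w(x-y)\le2^Kw(x)$. As $u\in W$, dominated convergence shows that $G_w\le\epsilon$. So (3.2) gives
$$\int w|u|\le C_K+\frac12\int w|u|.$$
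Letting $M\to\infty$, all moments of $|u|$ are finite.

Since $u$ is Lipschitz, it decays faster than any power. Since $\Delta u$ is bounded, we have $|\nabla u(x)|\le C\sup_{B_1(x)}|u|^{1/2}$, so $\nabla u$ does too. Hence $\nabla u\in W$ and $F$ is Lipschitz. Lemma 2.3 now shows that $\Delta u$ decays faster than any power. Hence $\Delta u\in W$ and $\Delta F$ is bounded, and lemma 2.4 applies.

*Step 3: the exponent.* Fix $K$ with $K\theta\ge d+1$ and take $w=\langle x\rangle^Ke^{s\langle x\rangle_M^\alpha}$. By step 2, $wu\in X$ and $I(s)=\int w|u|$ is continuous in $s$. The value $I(0)$ does not depend on $M$. Lemma 2.4 gives
$$|u(y)|\le C\,I(s)^\theta\,\langle y\rangle^{-K\theta}e^{-s\theta\langle y\rangle_M^\alpha}.\tag{3.3}$$
On the other hand, (2.3) gives
$$\frac{w(x-y)}{w(x)}\le2^Ke^{s\theta\langle y\rangle_M^\alpha}\qquad\text{for }|y|\le|x|.$$
The two exponentials cancel. For $R\ge1$, the terms of $G_w$ with $|y|>R$ therefore add up to at most $CI(s)^\theta/R$.

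If $s\le1/(1+R)$, the sum of the remaining terms is bounded by a constant independent of $R$. It also tends to zero as $|x|\to\infty$, uniformly in $M$ and $s$. Choose $R'\ge R$ so that, for $|x|>R'$, these terms together with $\epsilon$ contribute at most $\frac12$ to $\epsilon+CG_w$. Let $s_1=\min(s_0,1/(1+R'))$. For $s\le s_1$ we have $w\le e\langle x\rangle^K$ on $B_{R'}$, and (3.2) becomes
$$I(s)\le C_1I(0)+\frac{C_1}R\,I(s)^{1+\theta},$$
where $C_1\ge1$ is independent of $R$, $M$ and $s$.

Choose $R$ so large that $C_1(2C_1I(0))^\theta<R/2$. Then $I(s)$ cannot equal $2C_1I(0)$ on $[0,s_1]$. By continuity, $I(s_1)<2C_1I(0)$ for every $M$. Letting $M\to\infty$ in (3.3) completes the proof. $\blacksquare$

## 4 An Example Attaining the Exponent: the First CPW

This section shows that theorem 3.1 is sharp. Throughout, $V=0$ and $n=1$.

Let $\sqrt\beta/2$ be the first positive zero of the Bessel function $J_{d/2}$, and let $g(r)=r^{1-d/2}J_{d/2-1}(\sqrt\beta\,r)$. Define
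$$\varphi(x)=\frac1\beta\Big(1-\frac{g(|x|)}{g(1/2)}\Big)\quad\text{for }|x|\le\tfrac12,\qquad\varphi(x)=0\quad\text{otherwise}.$$
Then $\varphi\in C^{1,1}$. In $B_{1/2}$ it is positive and strictly radially decreasing, and it satisfies $-\Delta\varphi+1=\beta\varphi$. The matrix $D^2\varphi(0)$ is negative definite. Put
$$\mu_0=\|\varphi\|_2,\qquad\varphi_\mu(x)=l^2\varphi(x/l),\quad l=(\mu/\mu_0)^{2/(d+4)}.$$
For $d=1$, one has $\varphi=(1+\cos2\pi x)/4\pi^2$ and $\mu_0=\sqrt{3/2}/4\pi^2$.

Carlen and Loss [7] proved that equality in the sharp Nash inequality $\|u\|_2^{2+4/d}\le C_d\|\nabla u\|_2^2\|u\|_1^{4/d}$ holds exactly for the multiples, dilates and translates of $\varphi$. The minimum of $E$ over the $L^2$-preserving dilations of $u$ is a constant times $(\|\nabla u\|_2^2\|u\|_1^{4/d})^{d/(d+4)}$. Hence on $\mathbb R^d$
$$\min_{\|u\|_2=\mu}E(u)=E(\varphi)\,(\mu/\mu_0)^{(2d+4)/(d+4)},\quad\text{attained exactly at }\pm T_y\varphi_\mu.\tag{4.1}$$
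Here the Euler–Lagrange equation fixes the amplitude in terms of the dilation.

For $\mu\le\mu_0$ the shifts of $\varphi_\mu$ do not overlap. So on $\mathbb R^d$ the first CPW is the compactly supported function $\varphi_\mu/\mu$. The following theorem describes what happens above this threshold.

**Theorem 4.1.** *For every $d\ge1$ there are $\mu_1>\mu_0$ and $L_0$ such that the following holds for $V=0$, $\mu_0<\mu\le\mu_1$ and $L_0\le L\le\infty$. The first mode exists, belongs to $W$, and is unique up to sign and translation. For a suitable sign and translation,*
$$\mu\psi^1=b-\sum_{j\ne0}T_jt_j,$$
*where $b\ge0$ is supported in $B_{3/5}$, each $t_j\ge0$ is supported in $B_{1/4}$, and*
$$e^{-A|j|^\alpha}\le\|t_j\|_1\le\|t_j\|_\infty\le e^{-a|j|^\alpha}.$$
*The constants $a,A>0$ depend only on $d$ and $\mu$.*

In particular, on $\mathbb R^d$ we have $e^{\varepsilon|x|^\gamma}\psi^1\notin L^s$ for all $\gamma>\alpha$, $\varepsilon>0$ and $1\le s\le\infty$.

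The proof needs some terminology and three lemmas. Let $5\le L\le\infty$ and $\delta(u)=\|u-\varphi\|_{H^1}+\|u-\varphi\|_1$. Call $u\in X$ *admissible* if $\langle u,T_ju\rangle=\mu^2\delta_{j0}$. Call it *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *solution* is a function $u\in X\cap W$ such that
$$-\Delta u+p=F=\sum_j\lambda_jT_ju\tag{4.2}$$
for some $p\in\operatorname{sgn}u$ and some bounded even sequence $\lambda$. We use two observations.

- **(O1)** For $L<\infty$, a minimizer of $E$ among symmetric admissible functions is a solution. To see this, use only symmetric $v$ in the proof of lemma 2.1 and average $p$ over the symmetries. Then $\ell\circ\Pi$ is invariant and vanishes on symmetric functions, so it vanishes.
- **(O2)** Suppose that a solution $u\ge0$ is admissible. Then its nonzero shifts vanish on $\{u>0\}$. So (4.2) remains true with $p=\mathbf 1_{\{u>0\}}$, the same $\lambda_0$, and $\lambda_j=0$ for $j\ne0$.

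Let $\Phi=\sum_jT_j\varphi/\varphi(0)$. This function is at most $1$, with equality only on $\Gamma$. A solution is called *$\varepsilon$-tame* if

- **(T1)** $\delta(u)\le\varepsilon$;
- **(T2)** $|\lambda_0-\beta|+\sum_{j\ne0}|\lambda_j+\kappa|\le\varepsilon$ for some $\kappa\in[0,2/\varphi(0)]$;
- **(T3)** $|p|\le\Phi+\varepsilon$ almost everywhere outside $B_{1/2+\varepsilon}$.

**Lemma 4.2.** *For each $\delta_0>0$ there are $\mu_1>\mu_0$ and $L_0$ with the following property. If $L_0\le L\le\infty$, $\|u\|_2=\mu\in[\mu_0,\mu_1]$ and $E(u)\le E(\mu\varphi/\mu_0)$, then $\delta(\pm T_yu)\le\delta_0$ for some sign and some $y$. If $u$ is symmetric, $y$ can be chosen so that $T_yu$ is symmetric.*

**Lemma 4.3.** *There is $\varepsilon_0>0$, depending only on $d$, with the following property. Let $u$ be an $\varepsilon_0$-tame solution. Let $\tilde u\in X$ satisfy $\|\tilde u-u\|_2\le\varepsilon_0$ and $\tilde u-u\perp\partial_iu$ for all $i$. Suppose that $\langle\tilde u,T_j\tilde u\rangle=\langle u,T_ju\rangle$ whenever $\lambda_j\ne0$. If $E(\tilde u)\le E(u)$, then $\tilde u=u$.*

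These two lemmas are proved in appendices A and B. In the third, constants depend only on $d$, and $o(1)$ denotes quantities that tend to zero with $\delta(u)$, uniformly in $L$ and $j$.

**Lemma 4.4.** *There is $\eta>0$ with the following property. Let $5\le L<\infty$, and let $u$ be a symmetric admissible solution with $\|u-\varphi\|_W\le\eta$ and $\delta(u)$ sufficiently small. Then:*

1. *$\|u-\varphi\|_W=o(1)$, and $u=b-\sum_{j\ne0}T_jt_j$, where $b\ge0$ is supported in $B_{1/2+o(1)}$ and $t_j\ge0$ is supported in $B_{o(1)}$.*
2. *The overlap $\omega=\langle b,T_{e_1}b\rangle$ is $o(1)$, and*
$$\omega^{C|j|^\alpha}\le\|t_j\|_1\le\omega^{|j|^\alpha/2},\qquad\|t_j\|_{C^1}\le C\|t_j\|_1^{\theta/2}.\tag{4.3}$$
3. *$u$ is $o(1)$-tame for a suitable choice of $p$ and $\lambda$.*

**Proof:** *Step 1: separation into pieces.* Testing (4.2) with $T_ju$ gives
$$\mu^2\lambda_j=\langle\nabla u,\nabla T_ju\rangle+\langle p,T_ju\rangle.$$
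Hence $|\lambda_j|\le C_0$ for a constant $C_0$, and $\lambda_0=\beta+o(1)$. Also
$$F=\sum_j\lambda_jT_j\varphi+O(\|u-\varphi\|_W).\tag{4.4}$$
In particular $\Delta u$ and $\nabla u$ are uniformly bounded.

Fix $\sigma\in(0,\frac1{10})$ such that $C_0\varphi\le\frac14$ outside $B_{1/2-4\sigma}$. Put $B=B_{1/2-3\sigma}$ and $B'=B_{1/2-2\sigma}$. For small $\eta$, (4.4) shows that $|F|\le\frac12$ outside the balls $B_{1/2-4\sigma}(j)$. It also shows that $\pm F\ge-\frac12$ on $B_{1/2+2\sigma}(j)$ whenever $\pm\lambda_j\ge0$. Moreover $u\ge-\eta$ everywhere, and $|u|\le\eta$ outside $B_{1/2}$.

Take $\eta\le\sigma^2/4d$ and apply lemma 2.2 with $r=\sigma$ and $a=\frac12$. It gives
$$u=b-\sum_{j\ne0}T_jt_j,$$
where $b\ge0$ vanishes outside $B_{1/2+\sigma}$, and each $t_j$ has one sign and vanishes outside $B$. For small $\eta$ we also have $c\le b\le C$ on $B'$.

Write $m_j=\|t_j\|_1$ and $h_j=\|t_j\|_\infty$, so that $\sum h_j\le\eta$. Let $\omega_n=\langle b,T_nb\rangle$ for $n\neq0$. By symmetry, $\omega_n=\omega$ for $n=\pm e_i$, and $\omega_n=0$ otherwise. Also $0\le\omega\le C\delta(u)$. Since $u$ is even, the constraint for the shift $n\ne0$ reads
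$$2\langle b,t_n\rangle=\omega_n+\sum_{i\ne0,n}\langle t_i,t_{i-n}\rangle.\tag{4.5}$$

*Step 2: size and sign of the pieces.* Let $K=4d(d+1)$. In each term of (4.5), one of the two indices has length at least $|n|/2$. Bound that factor in $L^1$ and the other in $L^\infty$. This gives
$$\sum_n|n|^Km_n\le C\omega+C\eta\sum_n|n|^Km_n.$$
The sums are finite because $L<\infty$. For small $\eta$ we obtain
$$m_n\le C\omega|n|^{-K}.\tag{4.6}$$
The Lipschitz bound gives $h_j\le Cm_j^{1/(d+1)}$ and $\|b-\varphi\|_\infty\le C\delta(u)^{1/(d+1)}$. Therefore
$$\|u-\varphi\|_W=o(1),\qquad\sum_jh_j^{1/3}=o(1).\tag{4.7}$$
Lemma 2.2, now with $r=C\|u-\varphi\|_W^{1/2}$, shows that $b$ is supported in $B_{1/2+o(1)}$.

Let $m^-$ be the total mass of the nonpositive $t_n$, and sum (4.5) over those $n$. A negative term on the right involves one nonpositive piece. So $cm^-\le2\eta m^-$, which gives $m^-=0$ for small $\eta$. Thus all $t_j\ge0$. This fixes $\eta$.

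If $\omega=0$, then $u=b$ by (4.6), and the lemma follows from (O2) with $\kappa=0$. Assume from now on that $\omega>0$.

*Step 3: shape of the pieces.* For $y\in B'$ put
$$f_j(y)=-F(j+y)-1=-\lambda_jb(y)+\sum_{i\ne0}\lambda_{j-i}t_i(y)-1.\tag{4.8}$$
Equation (4.2) says that $t_j$ solves the obstacle problem
$$t_j\ge0,\qquad-\Delta t_j\ge f_j,\qquad-\Delta t_j=f_j\ \text{ on }\{t_j>0\}.\tag{4.9}$$
Since $\|\nabla t_j\|_\infty\le Ch_j^{1/2}$, (4.7) shows that $F$ is uniformly Lipschitz. Lemma 2.3 then gives $|\Delta t_j|\le Ch_j^{1/3}$, and $f_j\le Ch_j^{1/3}$ on $B$.

The usual $C^{1,1}$ argument [6] extends the first bound to all second derivatives. Let $t_j(y)>0$, and let $r$ be the smaller of $h_j^{1/3}$ and the distance from $y$ to $\{t_j=0\}$. Then $t_j\le Ch_j^{1/3}r^2$ on $B_r(y)$. This is trivial if $r=h_j^{1/3}$, and follows from Harnack's inequality otherwise. The interior Schauder estimate in $B_r(y)$ gives $|D^2t_j(y)|\le Ch_j^{1/3}$. Hence
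$$\sum_j\|t_j\|_{C^{1,1}}=o(1).$$
On $B'$ we have $-\Delta b=F-1$, so $b$ is bounded in $C^{2,1/2}(\overline B)$. By interpolation, $b-\varphi=o(1)$ in $C^2(\overline B)$. Thus (4.8) gives
$$f_j=-\lambda_j\varphi-1+o(1)\qquad\text{in }C^{1,1}(\overline B).$$

Suppose $t_j\ne0$. Then $\rho_j^2:=\max_{\overline B}f_j$ is positive, because $\int f_jt_j=\int|\nabla t_j|^2$. It is also $o(1)$, and so $\lambda_j=-1/\varphi(0)+o(1)$. The maximum of $\varphi$ is unique and nondegenerate. It follows that $f_j$ has a unique maximum point $y_j=o(1)$, and
$$\rho_j^2-C|y-y_j|^2\le f_j(y)\le\rho_j^2-c|y-y_j|^2\qquad\text{on }B.$$

For $\gamma>0$ consider the $C^{1,1}$ function
$$\Psi_{\rho,\gamma}(y)=\frac\gamma{4d+8}\Big(\frac{(d+2)\rho^2}{d\gamma}-|y|^2\Big)_+^2 .$$
Direct calculation shows that it solves (4.9) with right side $\rho^2-\gamma|y|^2$. The maximum principle gives
$$\Psi_{\rho_j,C}(y-y_j)\le t_j(y)\le\Psi_{\rho_j,c}(y-y_j).\tag{4.10}$$
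Write $\asymp$ for two-sided bounds with constant factors, and set $\rho_j=0$ if $t_j=0$. Then $h_j\asymp\rho_j^4$ and $m_j\asymp\rho_j^{d+4}$, and $\sum\rho_j^2=o(1)$ by (4.7). This proves part 1 and the $C^1$ bound in (4.3).

*Step 4: the pieces are concentric.* Let $D_j(y)=t_j(y)-t_j(-y)$. Test (4.9) and its reflection against $D_j$. Since $b$ is even, (4.8) gives
$$\|\nabla D_j\|_2^2\le\sum_{i\neq0}\lambda_{j-i}\langle D_i,D_j\rangle.$$
The support of $D_j$ has measure at most $C\rho_j^d$, so $\|D_j\|_2\le C\rho_j\|\nabla D_j\|_2$ by the Faber–Krahn inequality. Hence
$$\|D_j\|_2\le C\rho_j^2\sum_i\|D_i\|_2.$$
Summing over $j$ shows that every $D_j$ vanishes. So $f_j$ is even, $y_j=0$ and $t_{-j}=t_j$.

By (4.10), if $m_i\le m_k$ then $\langle t_i,t_k\rangle\asymp\rho_i^{d+4}\rho_k^4\asymp m_im_k^\theta$. Equation (4.5) becomes
$$m_n\asymp\omega_n+\sum_{i+k=n,\ i,k\ne0}\min(m_i,m_k)\max(m_i,m_k)^\theta.\tag{4.11}$$

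*Step 5: solving the recursion.* Let $|n|_1$ be the graph distance from $n$ to $0$ in $\Gamma$. Let $M_r$ be the least $m_n$ with $1\le|n|_1\le2^r$. By (4.11), $M_0\ge c\omega$. Each $n$ with $2^r<|n|_1\le2^{r+1}$ is a sum of two nonzero elements of length at most $2^r$. So $M_{r+1}\ge cM_r^{1+\theta}$ with $c\le1$, and hence
$$c^{1/\theta}M_r\ge(c^{1/\theta}M_0)^{(1+\theta)^r}\ge\omega^{2\cdot2^{r\alpha}}.$$
This gives the lower bound in (4.3).

For the upper bound let $Y(s)=\max_nm_n|n|^Ke^{s|n|^\alpha}$, which is continuous for $s\ge0$. Each summand in (4.11) is at most $m_im_k^\theta$, where the indices are named so that $|i|\ge|k|$. By (2.3) and $K\theta>d$,
$$Y(s)\le C_2\,\omega e^s+C_2Y(s)^{1+\theta}.$$
For small $\omega$ and $s\le\frac12\log(1/\omega)$, this excludes the value $Y(s)=2C_2\omega^{1/2}$. By (4.6), $Y(0)$ is smaller than that value. Hence $Y(\frac12\log(1/\omega))\le1$, which gives the upper bound in (4.3).

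*Step 6: tameness.* Every $t_j$ is now known to be nonzero, so $F(j)=-1-\rho_j^2$ for all $j\ne0$. Let $z_j=u(j)$ and $\kappa=1/\sum_jz_j$. The convolution $(\lambda+\kappa)*z$ equals $-\rho_j^2$ at $j\ne0$ and is bounded at $0$. By (4.7), $z$ is within $o(1)$ in $\ell^1$ of the sequence $\varphi(0)\delta_{j0}$. Inverting $z$ by a Neumann series gives
$$\sum_{j\ne0}|\lambda_j+\kappa|=o(1),\qquad\kappa=1/\varphi(0)+o(1).$$
This proves (T2). By (4.4), $|F|\le\Phi+o(1)$ outside $B_{1/2}$. Finally, $p=F$ almost everywhere on $\{u=0\}$, and $\Phi=1-o(1)$ on the supports of the $T_jt_j$. This proves (T3). $\blacksquare$

**Proof of theorem 4.1:** Choose $\delta_0\le\min(\varepsilon_0,\mu_0)/4$ so small that lemma 4.4 applies when $\delta(u)\le\delta_0$. Make it small enough that every $o(1)$ in the statement of that lemma is less than $\min(\eta/2,\varepsilon_0,\frac1{10})$, and that (4.3) implies $\|t_j\|_{C^1}\le e^{-|j|^\alpha}$. Take $\mu_1$ and $L_0\ge5$ from lemma 4.2. Decrease $\mu_1$ so that, for $\mu_0\le\mu\le\mu_1$, $\varphi_\mu$ is supported in $B_1$ and $\delta(\varphi_\mu)\le\delta_0$.

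Let $\mu\in[\mu_0,\mu_1]$ and $L_0\le L\le\infty$. Suppose that $u$ is an even admissible $\varepsilon_0$-tame solution with $\delta(u)\le\delta_0$ and $E(u)\le E(\mu\varphi/\mu_0)$. We record two facts about such a function.

**(A)** *It is the unique admissible minimizer of $E$ up to sign and translation, and the only even one with $\delta\le\delta_0$.*

Let $\tilde u$ be admissible with $E(\tilde u)\le E(u)$. By lemma 4.2 we may assume $\delta(\tilde u)\le\delta_0$. Translate $\tilde u$ further so that $\|\tilde u-u\|_2$ is minimal. Then $\tilde u-u\perp\partial_iu$, and lemma 4.3 gives $\tilde u=u$. If $\tilde u$ is even and $\delta(\tilde u)\le\delta_0$, the orthogonality holds without any translation.

**(B)** *If $\mu>\mu_0$, it is not a nonnegative function supported in $\overline{B_{1/2+\varepsilon_0}}\cap \overline{B_{3/5}}$.*

Otherwise, by (O2), it is $\varepsilon_0$-tame with $\lambda_j=0$ for $j\ne0$. By (4.1), $E(\varphi_\mu)\le E(u)$. Lemma 4.3 with $\tilde u=\varphi_\mu$ then gives $u=\varphi_\mu$. This is impossible, because $\varphi_\mu$ overlaps its shifts.

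Now fix a finite $L\ge L_0$. Let $\mathcal K$ be the set of pairs $(\mu,u)$ such that $\mu\in[\mu_0,\mu_1]$, $\delta(u)\le\delta_0$, and $u$ minimizes $E$ among symmetric admissible functions. The function $\mu\varphi/\mu_0$ is symmetric and admissible. So the direct method and lemma 4.2 show that every $\mu$ occurs in $\mathcal K$.

By (O1), the bound $|\lambda_j|\le C_0$ and elliptic regularity, $\mathcal K$ is relatively compact in $\mathbb R\times C^1(\Omega)$. It is closed, because multiplying by a constant turns a competitor for one value of $\mu$ into a competitor for another.

Let $\mathcal I$ be the set of $\mu$ for which some $(\mu,u)\in\mathcal K$ has $\|u-\varphi\|_W\le\eta$. This set is closed. It contains $\mu_0$, by (A) applied to $\varphi$. It is also open in $[\mu_0,\mu_1]$. Indeed, for $\mu\in\mathcal I$, lemma 4.4 improves the bound to $\eta/2$ and shows that $u$ is $\varepsilon_0$-tame. By (A), $(\mu,u)$ is the only point of $\mathcal K$ above $\mu$. By compactness, the points above nearby parameters are close to it.

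Hence $\mathcal I=[\mu_0,\mu_1]$. So for every finite $L\ge L_0$ the minimizer is unique and is described by lemma 4.4. For $\mu>\mu_0$, (B) shows that its overlap $\omega$ is positive.

Finally, fix $\mu\in(\mu_0,\mu_1]$ and take any sequence $L\to\infty$. Along a subsequence, $b$ and each $t_j$ converge in $C^1$, the numbers $\lambda_j$, $\kappa$ and $\omega$ converge, and $p$ converges weak-$*$ on bounded sets. The bound $\|t_j\|_{C^1}\le e^{-|j|^\alpha}$ allows us to pass to the limit in the constraints, in the energy and in (4.2). Conditions (T1)–(T3) and the bounds (4.3) are preserved.

By (A), the limit is the unique minimizer on $\mathbb R^d$. If its overlap were zero, all the $t_j$ would vanish by (4.3), contrary to (B). As the sequence was arbitrary, $\omega$ is bounded below for $L_0\le L\le\infty$. The theorem now follows from (4.3). $\blacksquare$

## 5 Completeness on a Periodic Domain

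This section returns to general $\mu$ and $V$, with $L<\infty$. The modes then exist by the direct method, and any choice of minimizers is allowed. Let $S_N$ be the span of $\{T_j\psi^n:n\le N,\ j\in\Gamma\}$, and let $P_N$ be the orthogonal projection onto $S_N$. Constants may depend on $d$, $L$, $\mu$ and $V$.

**Theorem 5.1.** *Let $L<\infty$, $\mu>0$, and let $V$ be bounded and periodic. If $d\le4$, then $\{T_j\psi^n\}_{n\ge1,\,j\in\Gamma}$ is an orthonormal basis of $L^2(\Omega)$. If $d\le3$, then for all $f\in H^2(\Omega)$,*
$$\|f-P_Nf\|_2\le CN^{-2/d}\|f\|_{H^2},\qquad\|f-P_Nf\|_{H^1}\le CN^{-1/d}\|f\|_{H^2}.$$

Adding a constant to $V$ does not change the modes, so assume $V\ge0$. Put $C_*=|\Omega|^{1/2}/\mu$, so that $\|v\|_1/\mu\le C_*\|v\|_2$. We first show that functions orthogonal to $S_N$ have high energy.

**Lemma 5.2.** *If $v\in H^1$ and $v\perp S_N$, then $q(v,v)\ge(cN^{2/d}-C)\|v\|_2^2$.*

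**Proof:** Decompose the complexification of $L^2(\Omega)$ into the joint eigenspaces $\mathcal H_k$ of the shifts, indexed by the characters $k$ of $\Gamma$. They are orthogonal for the inner product and for $q$, and complex conjugation maps $\mathcal H_k$ to $\mathcal H_{-k}$. Write $f_k$ for the components of $f$. As in [1, Theorems 2.2 and 2.3], $\psi$ is shift orthogonal exactly when $\|\psi_k\|_2^2=1/|\Gamma|$ for all $k$. It is orthogonal to all shifts of $f$ exactly when $\psi_k\perp f_k$ for all $k$.

It is enough to bound from below the least Rayleigh quotient $e$ of $q$ on $\mathcal H_k\cap S_N^\perp$. Let $v$ attain it, with $\|v\|_2^2=1/|\Gamma|$, and with $v$ real if $k=-k$.

For $n\le N$, replace the components $\psi^n_k$ and $\psi^n_{-k}$ by $v$ and $\bar v$. The result is a competitor for $\psi^n$, and its $L^1$ term is at most $C_*$. Hence the $N$ orthonormal functions $|\Gamma|^{1/2}\psi^n_k$ all have energy at most $e+|\Gamma|C_*$. Their average energy is at least the average of the first $N$ eigenvalues of $-\frac12\Delta$ on $\Omega$, which is at least $cN^{2/d}-C$. $\blacksquare$

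**Proof of theorem 5.1:** Let $v\in H^1$ be orthogonal to $S_N$, and let $n\le N$. The right side of (2.1) lies in $S_N$. Testing a shift of that equation with $v$ therefore gives
$$|q(T_j\psi^n,v)|\le C_*\|v\|_2.\tag{5.1}$$
For $f\in H^2$ put $c^n_j=\langle f,T_j\psi^n\rangle$ and
$$A_N=\big\|(-\tfrac12\Delta+V)f\big\|_2+C_*\sum_{n\le N}\sum_j|c^n_j|.$$
With $v=f-P_Nf$, inequality (5.1) yields
$$q(v,v)=q(f,v)-\sum_{n\le N}\sum_jc^n_j\,q(T_j\psi^n,v)\le A_N\|v\|_2.\tag{5.2}$$
By lemma 5.2, there is $N_0$ independent of $f$ such that
$$\|f-P_Nf\|_2\le CN^{-2/d}A_N\qquad\text{for }N\ge N_0.\tag{5.3}$$
The coefficients $c_j^n$ are square summable, so $A_N=o(\sqrt N)$. For $d\le4$ it follows that $P_Nf\to f$. Since $H^2$ is dense, the modes are complete.

By the Cauchy–Schwarz and Bessel inequalities and (5.3),
$$A_{2N}\le A_N+C\sqrt N\,\|f-P_Nf\|_2\le\big(1+CN^{1/2-2/d}\big)A_N.$$
For $d\le3$ the product of these factors over $N=2^rN_0$ converges. So $A_N\le CA_{N_0}\le C\|f\|_{H^2}$ for all $N$. The two estimates now follow from (5.3) and (5.2). $\blacksquare$

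## 6 Conclusion

Within the Wiener class, the modes on $\mathbb R^d$ decay at least as fast as $\exp(-c|x|^\alpha)$ with $\alpha=\log_2\frac{d+8}{d+4}$. The first CPW attains this exponent in every dimension for $\mu$ slightly above $\mu_0$. On periodic boxes of dimension at most four, the modes form a basis for every $\mu$.

Three questions are not settled here. For $\mu>\mu_1$, for higher levels and for nonzero potentials, we have not shown that minimizers on $\mathbb R^d$ exist or that they must lie in $W$. The lower bound is proved only for $\mu_0<\mu\le\mu_1$, so faster decay is not excluded at other parameters. Completeness is not proved for $d\ge5$ or for $L=\infty$.

## Appendix A: Functions of Nearly Minimal Energy

Here lemma 4.2 is derived from (4.1) by concentration compactness [11].

**Proof of lemma 4.2:** It suffices to treat a sequence $u_\nu$ satisfying the hypotheses with $\mu_\nu\to\mu_0$ and $L_\nu\to\infty$, where $L_\nu=\infty$ is allowed.

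If $L_\nu$ is finite, averaging gives a fundamental cube such that the unit neighborhood of its boundary carries only $O(1/L_\nu)$ of $\int(|\nabla u_\nu|^2+u_\nu^2+|u_\nu|)$. Cutting off there changes $u_\nu$ by $o(1)$ in $X$. So we may regard the $u_\nu$ as functions on $\mathbb R^d$ with $\|u_\nu\|_2\to\mu_0$ and $\limsup E(u_\nu)\le E(\varphi)$.

By the lemma of Lions [11], if $\sup_y\|u_\nu\|_{L^2(B_1(y))}\to0$, then $u_\nu\to0$ in $L^s$ for some $s>2$. With the $L^1$ bound this would give $u_\nu\to0$ in $L^2$, which is false. After translating and passing to a subsequence, $u_\nu$ therefore converges weakly in $H^1$ and almost everywhere to some $u\ne0$.

The Brezis–Lieb lemma [5] gives $E(u_\nu)=E(u)+E(u_\nu-u)+o(1)$, and the squared $L^2$ norm splits in the same way. Let $\tau=\|u\|_2^2/\mu_0^2\in(0,1]$ and $\gamma=\frac{d+2}{d+4}<1$. Then (4.1) gives $\tau^\gamma+(1-\tau)^\gamma\le1$, so $\tau=1$. Hence $u=\pm T_y\varphi$ and $u_\nu\to u$ in $X$.

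Thus the original functions satisfy $\pm u_\nu-T_{x_\nu}\varphi\to0$ for some points $x_\nu$. If $u_\nu$ is symmetric, every symmetry moves $x_\nu$ by $o(1)$. So $x_\nu$ is within $o(1)$ of a common fixed point, namely $0$ or, for finite $L_\nu$, $(L_\nu/2,\dots,L_\nu/2)$. Translation by that point preserves symmetry. $\blacksquare$

## Appendix B: Tame Solutions Are Strict Local Minimizers

Here lemma 4.3 is proved. It rests on the following nondegeneracy of $\varphi$, obtained by the scaling argument familiar from the stability theory of solitary waves [16].

**Lemma B.1.** *If $0\ne z\in H^1_0(B_{1/2})$ is orthogonal to $\varphi$ and to every $\partial_i\varphi$, then $\|\nabla z\|_2^2>\beta\|z\|_2^2$.*

**Proof:** The first Dirichlet eigenvalue of $B_{1/2}$ is simple. The second is $\beta$, and its eigenspace is spanned by the $\partial_i\varphi$. So within the orthogonal complement of the $\partial_i\varphi$, the form
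$$\mathfrak a(z,z')=\langle\nabla z,\nabla z'\rangle-\beta\langle z,z'\rangle$$
is positive definite on a hyperplane.

The radial function $\zeta=2\varphi-x\cdot\nabla\varphi\in H^1_0(B_{1/2})$ lies in that complement. Differentiating the equation for $l^2\varphi(x/l)$ at $l=1$ gives $(-\Delta-\beta)\zeta=-2\beta\varphi$. Hence
$$\mathfrak a(\zeta,z)=0,\qquad\mathfrak a(\zeta,\zeta)=-\beta(d+4)\mu_0^2<0.$$
If $\mathfrak a(z,z)\le0$, then $\mathfrak a\le0$ on the plane spanned by $\zeta$ and $z$. This is impossible, because that plane meets the hyperplane in a nonzero vector. $\blacksquare$

**Proof of lemma 4.3:** Suppose the lemma fails along a sequence of $\varepsilon$-tame solutions, with $0<\|v\|_2\le\varepsilon\to0$ for $v=\tilde u-u$. The index of the sequence is suppressed, and subsequences are taken as needed.

Whenever $\lambda_j\ne0$, the hypothesis gives
$$\langle v,T_jv\rangle=-\langle v,T_ju+T_{-j}u\rangle.\tag{B.1}$$
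The right side is summable in $j$, because $v\in L^1$ and $u\in W$. So $\sum_j\lambda_j\langle v,T_jv\rangle=-2\langle F,v\rangle$. Testing (4.2) with $v$ now gives
$$0\ge E(\tilde u)-E(u)=\frac12\|\nabla v\|_2^2-\frac12\sum_j\lambda_j\langle v,T_jv\rangle+\mathcal R,\tag{B.2}$$
where $\mathcal R=\int(|\tilde u|-p\tilde u)$ has a nonnegative integrand.

Let $z=v/\|v\|_2$, and let $z^\#=\sum_jT_jz\in L^1(Q)$ be its periodization. If $\kappa>0$, then
$$\sum_j\langle z,T_jz\rangle\ge\|z^\#\|_{L^2(Q)}^2.\tag{B.3}$$
For $L<\infty$ this is an identity. For $L=\infty$, (T2) shows that (B.1) holds for all but finitely many $j$. So $\sum_j\langle z,T_jz\rangle e^{2\pi ij\cdot\xi}$ is continuous in $\xi$. It equals $\sum_{k\in\mathbb Z^d}|\hat z(\xi+k)|^2$ almost everywhere, and $\hat z$ is continuous. It therefore dominates every finite partial sum of this series at $\xi=0$. As the $\hat z(k)$ are the Fourier coefficients of $z^\#$, this proves (B.3).

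Combining (B.2), (B.3) and (T2) gives
$$\|\nabla z\|_2^2+\kappa\|z^\#\|^2_{L^2(Q)}+\frac{2\mathcal R}{\|v\|_2^2}\le\beta+\kappa+\varepsilon,\tag{B.4}$$
where the second term is omitted if $\kappa=0$. In particular $z$ is bounded in $H^1$.

For small $r>0$ let $Z_r=B_{1/2+r}\cup\bigcup_jB_r(j)$. By (T3), eventually $|p|\le1-c_r$ outside $Z_r$, with $c_r>0$. There $u=0$ and $\tilde u=v$. So (B.4) gives
$$\|z\|_{L^1(\Omega\setminus Z_r)}\le\frac{\mathcal R}{c_r\|v\|_2}\le C_r\|v\|_2\to0.\tag{B.5}$$
By the Sobolev inequality and interpolation, $z\to0$ in $L^2(\Omega\setminus Z_r)$ as well. The trace inequality in each cell gives
$$\sum_j\int_{B_r(j)}z^2\le Cr\|z\|_{H^1}^2.$$
Hence $\limsup\int_{|x|>1/2+r}z^2\le Cr$ for every small $r$.

By Rellich's theorem, $z$ therefore converges in $L^2(B_1)$ to some $z_*\in H^1_0(B_{1/2})$ with $\|z_*\|_2=1$. The hypothesis $v\perp\partial_iu$ and (T1) give $z_*\perp\partial_i\varphi$. Equation (B.1) for $j=0$ gives $2\langle z,u\rangle=-\|v\|_2$, so $z_*\perp\varphi$.

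If $r<|y|<\frac12-r$ and $j\ne0$, then $y+j\notin Z_r$. By (B.5), $z^\#\to z_*$ in $L^1$ on this annulus. Fatou's lemma, followed by $r\to0$, gives $\liminf\|z^\#\|_{L^2(Q)}^2\ge1$. Passing to the limit in (B.4), we obtain $\|\nabla z_*\|_2^2\le\beta$. This contradicts lemma B.1. $\blacksquare$
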